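\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\Pc}{\mathcal P_c^S}
\newcommand{\ov}{\overline}

\title[Potentials and contact sets for causal plans]{Kantorovich potentials and contact sets for causal transference plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract : }{\small We prove dual attainment for causal Monge-Kantorovich problems between two Polish spaces with arbitrary filtrations, indexed by a totally ordered set; continuous time is included. The cost is any Borel map with finite optimal value which is bounded from above by a sum of integrable functions of each variable. The dual inequality holds pointwise, with a martingale term taken in a closure of the elementary ones under lower limits, and the potential satisfies sharp integrability estimates. For bounded costs, each optimal plan lives on a Borel set which carries only optimal plans; one set serves for all of them if the cost is also lower semicontinuous. Borel duality and contact sets are also obtained for bicausal plans with fixed marginals. When the first marginal is the Wiener measure, the martingale term is a stochastic integral whose integrand does not depend on the plan. Examples show that the total order, the upper bound on the cost and, for contact sets, its boundedness cannot be dropped.}

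\section*{{}}

Two theorems lie behind most of what is known on the structure of optimal transference plans. The dual problem has a solution, even for Borel costs (\cite{Kel}), and optimality can be read on a set which carries the plan (\cite{BGMS}). This paper proves their counterparts for the \textit{causal transference plans} of Lassalle \cite{Las}, with no assumption on the filtrations, and none on the marginals beyond integrability.

Let $E$ and $S$ be Polish spaces, with filtrations indexed by a totally ordered set $I$, and with probabilities $\eta$ and $\nu$. A plan is causal if the mass it sends from $x$ to an event of time $t$ depends only on what is known of $x$ at time $t$. Writing $\Pi_c(\eta,\nu)$ for the causal plans from $\eta$ to $\nu$, the \textit{causal Monge-Kantorovich problem} is
$$P_{\eta,\nu}=\inf\left\{\int c\,d\gamma \;\middle|\; \gamma\in\Pi_c(\eta,\nu)\right\}.$$
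For non-negative lower semicontinuous (l.s.c.) costs, Theorem 2 of \cite{Las} expresses $P_{\eta,\nu}$ as the supremum of $\int\varphi\,d\nu$ under a constraint $\varphi(y)+h(x,y)\le c(x,y)$, where $\varphi$ is bounded and continuous, and $h$ is an elementary martingale term. An optimal $\varphi$ would be a Lagrange multiplier for the constraint on the \textit{whole law} of the second process, and would turn the transport problem into an unconstrained problem of stochastic control. Neither its existence nor the geometry of optimal plans is treated in \cite{Las}.

Duality for l.s.c.\ costs was developed further in \cite{BBLZ} in discrete time, and in \cite{ABZ} in continuous time. The work closest to ours is that of Kr\v sek and Pammer \cite{KP}. They obtain duality and dual attainment for measurable costs, and describe polar sets, for \textit{finitely many time steps}. In continuous time, \cite{JL} treats primal attainment for general filtrations, stability and discretization, and \cite{BBEZ} develops an analytic approach through filtering. When the target is a stopping time, a necessary geometric condition for optimality is given in \cite{BEES}, following \cite{BCH}. To our knowledge, no general theorem of dual attainment was available for causal transport in continuous time. The classical proof, which bounds potentials through $c$-transforms, cannot be repeated there: for the cost $1_{\{x\ne y\}}$, the potential may be unique and unbounded (Example~\ref{ex1}).

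Our results are the following. The cost $c$ is Borel, it satisfies $c(x,y)\le a(x)+b(y)$ for some real-valued $a\in L^1(\eta)$ and $b\in L^1(\nu)$, and $P_{\eta,\nu}>-\infty$.
\begin{enumerate}[(i)]
\item There is no duality gap, and the dual problem is attained (Theorem~\ref{main}). The martingale term is obtained from those of \cite{Las} by iterated lower limits. The potential is a multiplier against all causal plans from $\eta$, including those whose second marginal is singular to $\nu$.
\item The potential satisfies $L^p$ estimates and, for bounded costs, exponential and $BMO$ estimates (Theorem~\ref{size}). The constants do not depend on $I$.
\item If $c$ is bounded, each optimal plan is carried by a Borel set $\Gamma$ on which every causal plan from $\eta$ is optimal between its own marginals. If $c$ is also l.s.c., one set $\Gamma$ characterizes the optimal elements of $\Pi_c(\eta,\nu)$ (Theorem~\ref{geom}).
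\item Borel duality and, for bounded costs, contact sets extend to bicausal plans with fixed marginals (Theorem~\ref{sym}).
\item If $\eta$ is the Wiener measure, the martingale term may be replaced by a stochastic integral, with one integrand for all plans (Theorem~\ref{wiener}).
\end{enumerate}
Thus the costs $d(x,y)^p$ are covered by (i) as soon as the marginals have moments of order $p$. Costs which take the value $+\infty$, such as the Cameron-Martin cost of \cite{Las}, are not.

The main idea is that a causal plan can be \textit{diverted into any compact set of targets, without moving the mass already sent there} (Lemma~\ref{retract}). This replaces the $c$-transform. It allows potentials to be truncated, and it shows that dual feasibility passes to upper limits, without any uniform integrability (Lemma~\ref{closed}). The total order on $I$, which the duality of \cite{Las} does not need, is essential here. The other tools are known. Capacitability is used as in \cite{Kel}, \cite{BNT} and \cite{BNS}, closures under lower limits come from pathwise superhedging (\cite{SV}, \cite{BKN}), and integrands are aggregated as in \cite{NN}.

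Section~\ref{s1} fixes the notation, and Section~\ref{s2} constructs the retractions. Sections~\ref{s3} and~\ref{s4} deal with dual attainment and with geometry. Section~\ref{s5} gives the application to stochastic calculus, and Section~\ref{s6} tests the hypotheses.

\section{Preliminaries and notation}\label{s1}

\subsection{Framework}
Throughout, $(\cB_t(E))_{t\in I}$ and $(\cB_t(S))_{t\in I}$ are increasing families of sub-sigma-fields of $\cB(E)$ and $\cB(S)$. We adjoin to $I$ a least element $\bot$, at which both sigma-fields are trivial, and a greatest element $\top$, at which they are the Borel ones. We write $\gamma(f)=\int f\,d\gamma$, and we regard functions of $x\in E$, or of $y\in S$, as functions on $E\times S$. The operator $P_t$ integrates the variable $x$ against a fixed regular conditional law of $\eta$ given $\cB_t(E)$. The operator $Q_t$ does the same in $y$, for $\nu$ and $\cB_t(S)$. Both $P_\top$ and $Q_\top$ are the identity.

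A probability $\gamma(dx,dy)=\eta(dx)\Theta^x(dy)$ is \textit{causal} if $x\mapsto\Theta^x(A)$ is measurable for the $\eta$-completion of $\cB_t(E)$, for all $t$ and all $A\in\cB_t(S)$. The set of these probabilities is $\Pc(\eta)$, and $\Pi_c(\eta,\nu)$ consists of those with second marginal $\nu$. Definition 1 of \cite{Las} only tests the sets of $\nu$-continuity in $\cB_t(S)$. These form an algebra, so that definition is the present one for the filtration which they generate.

Let $\cH_\eta$ be the linear span of the maps
\begin{equation}\label{gen}
\xi(x)1_A(y),\qquad A\in\cB_t(S),\quad \xi\text{ bounded and Borel},\quad P_t\xi=0\ \ \eta\text{-a.s.},
\end{equation}
for $t\in I\cup\{\bot\}$. A probability $\gamma$ on $E\times S$ belongs to $\Pc(\eta)$ if and only if it vanishes on $\cH_\eta$. In that case, by a monotone class argument,
\begin{equation}\label{cond}
E_\gamma[\psi\,|\,\cB_t(E)\otimes\cB_t(S)]=P_t\psi
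\end{equation}
for every bounded $\cB(E)\otimes\cB_t(S)$-measurable $\psi$.

It is convenient to maximize. For a Borel \textit{gain} $f:E\times S\to[0,\infty]$, set
$$U(f):=\sup\{\gamma(f)\mid\gamma\in\Pi_c(\eta,\nu)\}.$$
A cost $c\le a+b$ corresponds to the gain $f=a+b-c$. The optimal plans are the same, and $P_{\eta,\nu}=\eta(a)+\nu(b)-U(f)$.

\subsection{Dual variables}
\begin{definition}
A \textit{potential} of $f$ is a Borel map $g:S\to[0,\infty]$ such that $\nu(g)=U(f)$, and $\gamma(f)\le\gamma(g)$ for all $\gamma\in\Pc(\eta)$.
\end{definition}

\begin{definition}
Given a linear space $\cL$ of bounded Borel maps, $\ov\cL$ is the smallest class which contains $\cL$, and which contains $\liminf h_n$ whenever the $h_n\in\ov\cL$ are bounded from below by a common constant. For a Borel map $g:S\to[0,\infty]$, $\ov\cH_\eta(g)$ is the set of the maps $\liminf h_n$, where $h_n\in\ov\cH_\eta$ and $h_n\ge-g$.
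\end{definition}

The elements of $\ov\cL$ are Borel and bounded from below. By Fatou's lemma, $\gamma(h)\le0$ for all $h\in\ov\cL$ if the probability $\gamma$ vanishes on $\cL$. By the same lemma,
\begin{equation}\label{weak}
\gamma(h)\le0\qquad\text{if } h\in\ov\cH_\eta(g),\quad \gamma\in\Pc(\eta),\quad \gamma(g)<\infty .
\end{equation}

\subsection{Capacities}
In this subsection, $\Omega$ is a compact metrizable space and $\cL$ is a linear subspace of $C(\Omega)$. We assume that the compact set $\cL^\perp$ of probabilities which vanish on $\cL$ is not empty, and we set $V(f):=\sup\{\gamma(f)\mid\gamma\in\cL^\perp\}$.

If bounded upper semicontinuous (u.s.c.) maps $u_n$ decrease to a bounded map $u$, then $V(u_n)\downarrow V(u)$. Indeed, the maps $\gamma\mapsto\gamma(u_n)$ are u.s.c.\ and decreasing on a compact set. Moreover,
\begin{equation}\label{HB}
V(u)=\inf_{h\in\cL}\sup_\Omega\,(u-h)\qquad\text{for all bounded u.s.c. } u .
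\end{equation}
To see this, note that the right hand side is at least $V(u)$, and is sublinear on $C(\Omega)$. Any linear form below it is an element of $\cL^\perp$. The Hahn-Banach theorem gives (\ref{HB}) for continuous $u$, and decreasing approximation gives the general case.

We use the functional form of \textit{Choquet's theorem} (\cite{Cho}, see also \cite{Kel}). Let $\Phi:[0,\infty]^\Omega\to[0,\infty]$ be monotone, continuous along increasing sequences, and continuous along decreasing sequences of bounded u.s.c.\ maps. Then, for Borel $f\ge0$, $\Phi(f)$ is the supremum of $\Phi(u)$ over the bounded u.s.c.\ maps $u$ with $0\le u\le f$.

\begin{lemma}\label{cap}
Let $\Phi:[0,\infty]^\Omega\to[0,\infty]$ be monotone and continuous along increasing sequences. Assume that $\Phi\ge V$ on Borel maps, and that $\Phi\le V$ on bounded u.s.c.\ maps. Then $\Phi=V$ on Borel maps.
\end{lemma}
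\begin{proof}
On bounded u.s.c.\ maps, $\Phi=V$ is continuous along decreasing sequences. For Borel $f$, Choquet's theorem gives $\Phi(f)=\sup_{u\le f}V(u)\le V(f)$.
\end{proof}

\begin{proposition}\label{hedge}
If $f:\Omega\to[0,\infty]$ is Borel and $V(f)<\infty$, then $f\le V(f)+h$ everywhere, for some $h\in\ov\cL$.
\end{proposition}
\begin{proof}
For any $f\ge0$, let $\Phi(f)$ be the infimum of the reals $z$ such that $f\le z+h$ for some $h\in\ov\cL$. Let $f_n\uparrow f$, with $z:=\sup\Phi(f_n)<\infty$, and choose $h_n\in\ov\cL$ with $f_n\le z+1/n+h_n$. Then $h_n\ge-z-1$, so that $h:=\liminf h_n\in\ov\cL$, and $f\le z+h$. Hence $\Phi$ is continuous along increasing sequences. Taking $f_n=f$ shows that the infimum is attained when it is finite. By (\ref{HB}), Lemma~\ref{cap} applies.
\end{proof}

\section{Causal retractions}\label{s2}
We first embed the problem in a compact one, with countably many constraints. This enlarges the set of causal plans from $\eta$, but not the set of those with second marginal $\nu$. We then retract the target space, without anticipation, onto any compact subset.

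\subsection{A compact model}\label{model}
The contractions of a separable Hilbert space form a separable metrizable space for the strong operator topology. Hence there is a countable set $T\subset I$ such that the pairs $(P_t,Q_t)$, $t\in T$, acting on $L^2(\eta)$ and $L^2(\nu)$, are strongly dense among the pairs $(P_t,Q_t)$, $t\in I$.

For each $t\in T$, choose countably many sets of $\cB_t(S)$ which generate it up to $\nu$-null sets, and give them the \textit{date} $t$. Add a countable base of $S$, with the date $\top$. Enumerate all these sets as $(A_k)$, with dates $(\tau_k)$. The Borel injection $y\mapsto(1_{A_k}(y))_k$ identifies $S$ with a Borel subset of $\widehat S:=\{0,1\}^{\mathbb N}$, by the Lusin-Souslin theorem (\cite{Kec}, 15.1). Endow $\widehat S$ with the filtration
$$\cS_t:=\sigma(y_k\mid\tau_k\le t),$$
and let $\cQ$ be the set of causal plans from $\eta$ to $\widehat S$. The trace of $\cS_t$ on $S$ is contained in $\cB_t(S)$, and coincides with it up to $\nu$-null sets if $t\in T$. Therefore
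\begin{equation}\label{incl}
\Pc(\eta)\subset\cQ,\qquad \Pi_c(\eta,\nu)=\{\gamma\in\cQ\mid\gamma\text{ has second marginal }\nu\}.
\end{equation}
Indeed, for a plan with marginals $\eta$ and $\nu$, causality at time $t$ means that $\gamma((X-P_tX)\,Q_tZ)=0$ for all $X\in L^2(\eta)$ and $Z\in L^2(\nu)$. By density, this extends from $T$ to $I$.

For $t\in T$, let $\Xi_t$ be a countable $L^1(\eta)$-dense subset of the bounded Borel maps $\xi$ with $P_t\xi=0$ a.s. Taking as coordinates all these maps, and the indicators of a countable base, we identify $E$ with a Borel subset of a countable product $\widehat E$ of compact intervals. Each $\xi\in\Xi_t$ extends continuously to $\widehat E$, as a coordinate. Set $\Omega:=\widehat E\times\widehat S$, and let $\cL\subset C(\Omega)$ be spanned by
\begin{enumerate}[(a)]
\item the maps $\phi(x)-\eta(\phi)$, where $\phi\in C(\widehat E)$;
\item the maps $\xi(x)1_A(y)$, where $t\in T$, $\xi\in\Xi_t$, and $A$ depends on finitely many coordinates of date at most $t$.
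\end{enumerate}
A cylinder set of $\cS_t$, $t\in I$, belongs to $\cS_s$ for some $s\le t$ in $T\cup\{\bot\}$. A monotone class argument thus gives $\cL^\perp=\cQ$. Restriction to $E\times S$ maps $\cL$ into $\cH_\eta$, and hence $\ov\cL$ into $\ov\cH_\eta$. Gains are extended to $\Omega$ by zero.

\subsection{Retractions, and limits of dual variables}
Call a map $r:\widehat S\to\widehat S$ \textit{adapted} if its $k$-th coordinate is $\cS_{\tau_k}$-measurable, for all $k$. Then $r^{-1}(\cS_t)\subset\cS_t$, so that the image of any $\gamma\in\cQ$ by $(x,y)\mapsto(x,r(y))$ belongs to $\cQ$. For dates $\tau_k=k$, the next lemma is the familiar retraction of a tree onto a subtree (\cite{Kec}, 2.8). In general there is no first date at which a point leaves $K$, and compactness takes its place.

\begin{lemma}\label{retract}
Let $K\subset\widehat S$ be compact and not empty. Let $K_t\in\cS_t$ be the compact set of those $y$ which agree with some point of $K$ on all coordinates of date at most $t$. There is an adapted map $r_K:\widehat S\to K$ such that $r_K(y)_k=y_k$ whenever $y\in K_{\tau_k}$. In particular, the image $\gamma^K$ of any $\gamma\in\cQ$ by $(x,y)\mapsto(x,r_K(y))$ satisfies
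$$\gamma^K\in\cQ,\qquad \gamma^K(y\in K)=1,\qquad \gamma^K\ge1_{\{y\in K\}}\gamma .$$
\end{lemma}
\begin{proof}
Say that a word $w\in\{0,1,*\}^{\mathbb N}$ \textit{fits} $z\in\widehat S$ if $z_k=w_k$ whenever $w_k\ne*$. For any cylinder set $C$, the words which fit some point of $K\cap C$ form a closed set. If $w$ fits some point of $K$, these points form a compact set; let $R(w)$ be the least one in the lexicographic order. By the preceding observation, $R$ is Borel.

Given $y$, set $w_k(y):=y_k$ if $y\in K_{\tau_k}$, and $w_k(y):=*$ otherwise. Consider finitely many indices $k$ with $w_k(y)\neq*$. Since the dates are totally ordered, one of their dates, say $t$, is the largest. As $y\in K_t$, some point of $K$ agrees with $y$ on all these indices. By compactness, $w(y)$ fits a point of $K$. Define $r_K(y):=R(w(y))$. Then $r_K(y)_k=y_k$ on $K_{\tau_k}$, and so $r_K$ is the identity on $K$.

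Fix $k$, and let $t=\tau_k$. Let $w^t(y)$ be the word $w(y)$ in which all letters of date greater than $t$ are replaced by $*$. The map $w^t$ is $\cS_t$-measurable. The sets $K_s$ decrease with $s$, so that $w=w^t$ outside $K_t$. Thus $r_K(y)_k$ equals $y_k$ on $K_t$, and $R(w^t(y))_k$ elsewhere. It is therefore $\cS_t$-measurable.
\end{proof}

For an arbitrary map $f:\Omega\to[0,\infty]$ and a Borel map $g:\widehat S\to[0,\infty]$, write $g\succ f$ if $\gamma^*(f)\le\gamma(g)$ for all $\gamma\in\cQ$. Here $\gamma^*$ is the outer integral, which satisfies the monotone convergence theorem. Fatou's lemma goes in the wrong direction for passing to the limit in $g_n\succ f$. The next lemma is the key to the paper.

\begin{lemma}\label{closed}
Assume that $g_n\succ f$ for all $n$, and let $g:=\limsup g_n$. Then $g\succ f$, and
\begin{equation}\label{trunc}
g\wedge s\succ f1_{\{g\le s\}}\qquad\text{for all } s\in[0,\infty).
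\end{equation}
In particular, (\ref{trunc}) holds whenever $g\succ f$.
\end{lemma}
\begin{proof}
Let $\gamma\in\cQ$ have second marginal $\nu'$. To prove (\ref{trunc}), we may assume that $\nu'(g\le s)>0$. By Egorov's theorem and inner regularity, there is an increasing sequence of non-empty compact sets $K\subset\{g\le s\}$, which exhausts $\{g\le s\}$ up to a $\nu'$-null set, and on each of which $\sup_{m\ge n}g_m$ converges uniformly to $g$. For such a set, Lemma~\ref{retract} gives
$$\gamma^*(f1_K)\le(\gamma^K)^*(f)\le\limsup_n\gamma^K(g_n)\le\gamma^K(g)\le\nu'(g1_K)+s\,\nu'(K^c).$$
Along the sequence, the left hand side tends to $\gamma^*(f1_{\{g\le s\}})$, and the right hand side to $\nu'(g\wedge s)$. This is (\ref{trunc}). If $\gamma(g)<\infty$, then $g$ is $\gamma$-a.s.\ finite, and $s\to\infty$ yields $\gamma^*(f)\le\gamma(g)$.
\end{proof}

\section{Dual attainment}\label{s3}
Lemma~\ref{closed} makes the dual value a capacity. This produces the potential. The martingale term is then given by Proposition~\ref{hedge}, and the estimates by the truncation (\ref{trunc}).

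\subsection{The duality theorem}
\begin{theorem}\label{main}
Let $f:E\times S\to[0,\infty]$ be Borel, with $U(f)<\infty$. There exist a potential $g$ of $f$, and maps $h_n\in\ov\cH_\eta$, such that
\begin{equation}\label{point}
f1_{\{g\le n\}}\le g\wedge n+h_n\qquad\text{everywhere on } E\times S,\quad n=0,1,2,\dots
\end{equation}
Moreover,
\begin{equation}\label{dual}
U(f)=\min\left\{\nu(g)\;\middle|\; g\ge0\text{ Borel},\ h\in\ov\cH_\eta(g),\ f\le g+h\text{ on }E\times\{g<\infty\}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
For any $f:\Omega\to[0,\infty]$, set $\Psi(f):=\inf\{\nu(g)\mid g\succ f\}$. Let $\cL'$ be spanned by $\cL$ and by the maps $\psi(y)-\nu(\psi)$, $\psi\in C(\widehat S)$. By (\ref{incl}), $\cL'^\perp=\Pi_c(\eta,\nu)$, which contains $\eta\otimes\nu$. We check the hypotheses of Lemma~\ref{cap} for $\Psi$ and $\cL'$. Clearly, $\Psi$ is monotone, and $\Psi\ge U$ on Borel maps.

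Let $u\ge0$ be bounded and u.s.c., and let $\varepsilon>0$. By (\ref{HB}), $u\le g+h$ for some $h\in\cL$ and some $g\in C(\widehat S)$ with $\nu(g)=U(u)+\varepsilon$. Integrating against $\eta\otimes\delta_y\in\cQ$ shows that $g\ge0$. Hence $g\succ u$, and $\Psi(u)\le U(u)$.

Let $f_n\uparrow f$, with $z:=\sup\Psi(f_n)<\infty$. Choose $g_n\succ f_n$ with $\nu(g_n)\le z+1/n$. Any sequence of non-negative random variables has convex combinations $\widetilde g_n\in\operatorname{conv}(g_n,g_{n+1},\dots)$ which converge a.s.\ in $[0,\infty]$ (\cite{DS}, Lemma A1.1). Apply this under $\nu$, and define $g:=\limsup\widetilde g_n$ at every point. By Fatou's lemma, $\nu(g)\le z$. Since $\widetilde g_n\succ f_k$ for $n\ge k$, Lemma~\ref{closed} gives $g\succ f_k$ for all $k$, whence $g\succ f$. Thus $\Psi$ is continuous along increasing sequences. Taking $f_n=f$ shows that its infimum is attained.

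Now let $f$ be as in the statement. By Lemma~\ref{cap}, there is a $g\succ f$ with $\nu(g)=U(f)$. By (\ref{incl}), its restriction to $S$ is a potential. By (\ref{trunc}), the non-negative Borel map $f1_{\{g\le n\}}+n-g\wedge n$ has integral at most $n$ under every element of $\cQ=\cL^\perp$. Proposition~\ref{hedge} provides $h_n\in\ov\cL$ which satisfies (\ref{point}) on $\Omega$. In particular $h_n\ge-g$, and $f\le g+\liminf h_n$ where $g$ is finite. So $g$ is admissible in (\ref{dual}). By (\ref{weak}), no admissible map has a smaller integral.
\end{proof}

From now on, $g$ and $h_n$ denote the maps constructed in this proof.

\begin{remark}
For a cost $c=a+b-f$, set $\varphi:=\eta(a)+b-g$. Then $\nu(\varphi)=P_{\eta,\nu}$, and $\gamma(c-\varphi)\ge0$ for every $\gamma\in\Pc(\eta)$ which integrates $b$ and $\varphi$. Optimal plans thus solve the control problem with cost $c-\varphi$, in which the second marginal is free. For instance, in optimal stopping with a prescribed law of the stopping time (\cite{BEES}), the constraint can be replaced by a deterministic function of that time.
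\end{remark}

The next statement is the causal form of Kellerer's description of polar sets.

\begin{corollary}
For a Borel set $N\subset E\times S$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\gamma(N)=0$ for all $\gamma\in\Pi_c(\eta,\nu)$.
\item There are a Borel set $S_0$ with $\nu(S_0)=1$, and a non-negative $h\in\ov\cH_\eta$, such that $h=\infty$ on $N\cap(E\times S_0)$.
\item There is a Borel set $S_0$ with $\nu(S_0)=1$, such that $N\cap(E\times S_0)$ is negligible for all $\gamma\in\Pc(\eta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (i), apply (\ref{point}) with $f=\infty\cdot1_N$ and $n=0$, and take $S_0=\{g=0\}$. This gives (ii). Since $\gamma(h)\le0$ on $\Pc(\eta)$, (ii) implies (iii), which implies (i).
\end{proof}

\subsection{Size of the potential}
\begin{theorem}\label{size}
Let $f$ and $g$ be as in Theorem~\ref{main}.
\begin{enumerate}[(i)]
\item For $1<p<\infty$, $\|g\|_{L^p(\nu)}\le p\,\sup\{\|f\|_{L^p(\gamma)}\mid\gamma\in\Pi_c(\eta,\nu)\}$.
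\item If $f\le1$, then $\nu((g-s)^+)\le U(f)e^{-s}$ for all $s\ge0$.
\item If $f\le1$, then $Q_tg\le g+1$ and $Q_t|g-Q_tg|\le2$, $\nu$-a.s., for all $t\in I$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\gamma\in\Pi_c(\eta,\nu)$, let $\delta_\gamma:=U(f)-\gamma(f)$; it can be made arbitrarily small. By (\ref{trunc}),
\begin{equation}\label{garsia}
\nu((g-s)^+)=U(f)-\nu(g\wedge s)\le\gamma(f1_{\{g>s\}})+\delta_\gamma .
\end{equation}
We proceed as in the Garsia-Neveu lemma (\cite{DM}, Chapter VI). Multiplying by $p(p-1)s^{p-2}$, and integrating over $(0,R)$, we get
$$\nu((g\wedge R)^p)\le p\,\gamma\big(f(g\wedge R)^{p-1}\big)+pR^{p-1}\delta_\gamma .$$
Apply H\"older's inequality, let $\delta_\gamma\to0$, and then $R\to\infty$. This gives (i).

Let $f\le1$ and $F(s):=\nu((g-s)^+)$. By (\ref{garsia}), $F(s)\le\nu(g>s)=-F'(s)$ for almost every $s$. Since $F(0)=U(f)$, (ii) follows.

For (iii), first let $t\in T$. Take a non-empty compact set $K\subset\{g\le s\}$, and $A\in\cS_t$ with $A\subset K_t$. The map which equals $r_K$ on $A$, and the identity elsewhere, does not change the coordinates of date at most $t$. It is therefore adapted. The corresponding image $\gamma'$ of $\gamma$ satisfies
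$$\gamma(f)-\nu(A)\le\gamma'(f)\le\gamma'(g)\le\nu(g)-\nu(g1_A)+s\,\nu(A).$$
Letting $\delta_\gamma\to0$, we obtain $\nu(g1_A)\le(s+1)\nu(A)$. Hence $Q_tg\le s+1$ a.s.\ on $K_t$, which contains $K$. Exhausting $\{g\le s\}$ for each rational $s$ gives $Q_tg\le g+1$. This extends to $t\in I$ by density, because $g\in L^2(\nu)$. Finally, $Q_t|g-Q_tg|=2Q_t\big((Q_tg-g)^+\big)\le2$.
\end{proof}

\section{Geometry of optimal plans, and its symmetric counterpart}\label{s4}
By Theorem~\ref{main}, optimal plans are carried by $\{f=g+h\}$. This set does not certify optimality, since $\gamma(h)$ may be negative. To get a certificate we need martingale terms which are bounded from above. We build them when the gain is bounded; by scaling, we may then assume that $0\le f\le1$.

\subsection{Contact sets}
\begin{lemma}\label{cut}
Let $h\in\cH_\eta$, and $\underline h(y):=\inf_{x}h(x,y)$. There is an $h'\in\cH_\eta$ such that $h\wedge(1+\underline h)\le h'\le2$.
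\end{lemma}
\begin{proof}
Write $h$ as a finite sum of maps (\ref{gen}), with times among $\bot=s_0<\dots<s_m$. Set $s_{m+1}:=\top$, and abbreviate $P_{s_j}$ to $P_j$. Let $\mathcal A_j$ be the finite partition of $S$ generated by the sets which appear with a time at most $s_j$. Since $P_0h=0$, we have $\underline h\le0$. Define
$$v_m:=h\wedge(1+\underline h)\le1,\qquad v_{j-1}(x,y):=\max_{y'}P_jv_j(x,y')\quad(1\le j\le m),$$
where $y'$ runs over the atom of $\mathcal A_{j-1}$ which contains $y$. By backward induction, $v_j(\cdot,y)$ is $\cB_{s_{j+1}}(E)$-measurable, depends only on the atom of $y$ in $\mathcal A_j$, and takes its values in an interval of length $1$. Also $v_j(\cdot,y)\le P_{j+1}h(\cdot,y)$ $\eta$-a.s. For this last induction, note that $P_j$ annihilates the terms of $h$ of time at least $s_j$, so that $P_jh(\cdot,y')$ is a.s.\ the same for all $y'$ in an atom of $\mathcal A_{j-1}$. In particular, the constant $P_0v_0$ is at most $0$.

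Set $D_j:=v_j-P_jv_j$. Then $D_j\le1$, and
$$\sum_{j=0}^mD_j=v_m-P_0v_0+\sum_{j=1}^m(v_{j-1}-P_jv_j)\ge v_m .$$
Let $F_0:=0$, $F_{j+1}:=F_j+1_{\{F_j<1\}}D_j$, and $h':=F_{m+1}$. Each $F_j(\cdot,y)$ is $\cB_{s_j}(E)$-measurable, so that $h'\in\cH_\eta$. Clearly $h'\le2$. Either $h'\ge1$ or $h'=\sum_j D_j$, and in both cases $h'\ge v_m$.
\end{proof}

\begin{theorem}\label{geom}
Let $f:E\times S\to[0,1]$ be Borel. Let $\cO$ consist of one optimal element of $\Pi_c(\eta,\nu)$ or, if $f$ is u.s.c., of all of them. There are maps $k_n\in\cH_\eta$, with $k_n\le2$, such that the Borel set
$$\Gamma:=\{g<\infty\}\cap\{\,k_n\to f-g\,\}$$
has the following properties.
\begin{enumerate}[(i)]
\item $\gamma(\Gamma)=1$ for all $\gamma\in\cO$.
\item Every $\alpha\in\Pc(\eta)$ with $\alpha(\Gamma)=1$ is optimal among the causal plans which have the same marginals as $\alpha$.
\end{enumerate}
In particular, if $f$ is u.s.c., a plan $\gamma\in\Pi_c(\eta,\nu)$ is optimal if and only if $\gamma(\Gamma)=1$.
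\end{theorem}
\begin{proof}
There are compact sets $C_n\subset\Omega$ such that
\begin{equation}\label{lusin}
f1_{C_n}\text{ is u.s.c.\ on }\Omega,\qquad\gamma(C_n^c)\le2^{-n}\quad\text{for all }\gamma\in\cO .
\end{equation}
For one plan, this is Lusin's theorem. If $f$ is u.s.c., Lusin's theorem gives compact subsets of $E$ and of $S$, of nearly full measure, on which the embeddings in $\widehat E$ and $\widehat S$ are continuous. They are homeomorphisms on these sets, and we take for $C_n$ the product of the images.

Choose also compact sets $L_n\subset\{g\le n\}$ in $\widehat S$, on which $g$ is continuous, with $\nu(L_n^c)\le\nu(g>n)+2^{-n}$. Define
$$u_n:=(f1_{C_n}-g)1_{\{y\in L_n\}}-n1_{\{y\notin L_n\}} .$$
This map is bounded and u.s.c., and $u_n\le f1_{\{g\le n\}}-g\wedge n$. By (\ref{trunc}) and (\ref{HB}), $u_n-2^{-n}\le h$ for some $h\in\cL$. The oscillation of $u_n$ in $x$ is at most $1$, so that also $u_n-2^{-n}\le1+\underline h$. Lemma~\ref{cut} gives $k_n\in\cH_\eta$ with $u_n-2^{-n}\le k_n\le2$ on $E\times S$.

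Let $\gamma\in\cO$. Then
$$\gamma(|f-g-u_n|)\le\varepsilon_n:=2^{-n}+(2n+1)\nu(L_n^c)+\nu((g-n)^+),$$
and $\sum\varepsilon_n<\infty$ by Theorem~\ref{size}(ii). Since $\gamma(k_n)=0=\gamma(f-g)$, the non-negative map $k_n+2^{-n}-u_n$ has integral at most $2^{-n}+\varepsilon_n$. Hence $\sum\gamma(|k_n-(f-g)|)<\infty$, which proves (i).

Let $\alpha$ be as in (ii). Fatou's lemma, applied to $2-k_n\ge0$, gives $\alpha(g)\le\alpha(f)$. If $\beta$ is causal, with the same marginals as $\alpha$, then $\beta(f)\le\beta(g)=\alpha(g)\le\alpha(f)$.
\end{proof}

\subsection{The symmetric counterpart}
Let $\Pi_{cs}(\eta,\nu)$ be the set of plans with marginals $\eta$ and $\nu$ which are causal in both directions, also called \textit{bicausal}. Let $U_s(f)$ be the supremum of $\gamma(f)$ over this set. Let $\cH_s$ be the sum of $\cH_\eta$ and of the space obtained from it by exchanging the roles of $(E,\eta)$ and $(S,\nu)$.

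\begin{lemma}\label{cutsym}
Let $h\in\cH_s$ and $z\in[0,5]$ be such that $z+h\ge0$ everywhere. There is a Borel map $F$ such that, for all $\gamma\in\Pi_{cs}(\eta,\nu)$, $\gamma(F)=z$ and $(z+h)\wedge1\le F\le5$ $\gamma$-a.s.
\end{lemma}
\begin{proof}
Take times $s_0<\dots<s_{m+1}$ as in Lemma~\ref{cut}, and set $\mathcal G_j:=\cB_{s_j}(E)\otimes\cB_{s_j}(S)$,
$$M_j:=P_jQ_j(z+h),\qquad u_j:=(P_{j+1}-P_j)Q_jh,\qquad w_j:=P_j(Q_{j+1}-Q_j)h .$$
Then $M_0=z$ and $M_{m+1}=z+h$. The maps $M_j$, $M_j+u_j$ and $M_j+w_j$ are averages of $z+h$, and so they are non-negative. Each generator of $\cH_s$ which appears in $h$ is a product, and one of its two factors is a.s.\ annihilated by $P_{j+1}-P_j$ or by $Q_{j+1}-Q_j$. Hence, for $\gamma\in\Pi_{cs}(\eta,\nu)$,
$$M_{j+1}=M_j+u_j+w_j\qquad\gamma\text{-a.s.}$$
Define $\widetilde u_j:=u_j\wedge1-P_j(u_j\wedge1)$, $\widetilde w_j:=w_j\wedge1-Q_j(w_j\wedge1)$, and
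$$F_0:=z,\qquad F_{j+1}:=F_j+1_{\{F_j<1\}}(\widetilde u_j+\widetilde w_j).$$
By (\ref{cond}) and its mirror image, $(F_j)$ is a $(\mathcal G_j)$-martingale under $\gamma$. Moreover, $P_j(u_j\wedge1)=E_\gamma[u_j\wedge1|\mathcal G_j]$ lies a.s.\ in $[-M_j,0]$, and so does $Q_j(w_j\wedge1)$.

We show by induction that $M_j\wedge1\le F_j\le5$ a.s. Where $F_j\ge1$, we have $F_{j+1}=F_j$, and there is nothing to prove. Where $F_j<1$, we have $M_j\le F_j<1$. Then $\widetilde u_j,\widetilde w_j\le2$, so that $F_{j+1}\le5$, and
$$F_{j+1}\ge M_j+u_j\wedge1+w_j\wedge1 .$$
The right hand side is $M_{j+1}$ if $u_j,w_j\le1$. Otherwise it is at least $1$, since $M_j+u_j\wedge1$ and $M_j+w_j\wedge1$ are non-negative. Take $F:=F_{m+1}$.
\end{proof}

\begin{theorem}\label{sym}
Let $f:E\times S\to[0,\infty]$ be Borel, with $U_s(f)<\infty$.
\begin{enumerate}[(i)]
\item $U_s(f)=\min\{z\in\mathbb R\mid f\le z+h\text{ everywhere, for some }h\in\ov\cH_s\}$.
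\item Assume that $f\le1$. Let $\cO$ consist of one optimal element of $\Pi_{cs}(\eta,\nu)$ or, if $f$ is u.s.c., of all of them. There is a Borel set $\Gamma$ which carries every plan of $\cO$, and such that every plan of $\Pi_{cs}(\eta,\nu)$ carried by $\Gamma$ is optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $L^2(\eta)\times L^2(\nu)$ is separable, countably many generators $\xi_k(x)\zeta_k(y)$ of $\cH_s$ suffice to define $\Pi_{cs}(\eta,\nu)$ among the plans with marginals $\eta$ and $\nu$. Embed $E$ and $S$ in countable products of compact intervals, by means of the $\xi_k$, resp.\ the $\zeta_k$, and of the indicators of a countable base. Let $\cL_s$ be spanned by the products $\xi_k\zeta_k$, and by the continuous centered maps of one variable. Then $\cL_s^\perp=\Pi_{cs}(\eta,\nu)$, and $\cL_s$ restricts into $\cH_s$. Proposition~\ref{hedge} gives (i).

For (ii), choose $C_n$ as in (\ref{lusin}), in this new compact space. By (\ref{HB}), $f1_{C_n}\le U_s(f)+2^{-n}+h$ for some $h\in\cL_s$. Lemma~\ref{cutsym} gives Borel maps $F^n$ such that, under every bicausal plan, $f1_{C_n}\le F^n\le5$ a.s., and $F^n$ has integral $U_s(f)+2^{-n}$. Let $\Gamma:=\{F^n\to f\}$. For $\gamma\in\cO$, we have $\gamma(F^n-f1_{C_n})\le2^{1-n}$, whence $\gamma(\Gamma)=1$. If a bicausal plan $\alpha$ is carried by $\Gamma$, then $\alpha(f)=U_s(f)$ by bounded convergence.
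\end{proof}

\section{Application to stochastic calculus}\label{s5}
In this section $I=[0,1]$, $E=W:=C([0,1],\mathbb R^d)$ carries its natural filtration, and $\eta$ is the Wiener measure $\mu$. The space $S$, its filtration and $\nu$ remain arbitrary. We write $B_t(x,y):=x(t)$.

Two known results are used. The first is the \textit{optional decomposition theorem} (\cite{Kra}, \cite{FK}). Let $B$ be a Brownian motion on a filtered space which satisfies the usual conditions. Let $Z$ be c\`adl\`ag, bounded from below, and a supermartingale under every equivalent probability for which $B$ is a local martingale. Then $Z-\int H'dB$ is non-increasing, for some predictable $B$-integrable process $H'$. The second is the \textit{pathwise construction of covariations} (\cite{Kar}). The covariation of two c\`adl\`ag semimartingales is a.s.\ given by a non-anticipating Borel function of their paths, which does not depend on the probability.

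\begin{theorem}\label{wiener}
Let $f$ and $g$ be as in Theorem~\ref{main}, with $\eta=\mu$. There is an $\mathbb R^d$-valued process $H$, predictable for $(\cB_t(W)\otimes\cB_t(S))$, with the following properties for every $\gamma\in\Pc(\mu)$ such that $\gamma(g)<\infty$.
\begin{enumerate}[(i)]
\item $\int_0^1|H_t|^2dt<\infty$ $\gamma$-a.s., $E_\gamma\big[\int_0^1H_t\,dB_t\big]\le0$, and
\begin{equation}\label{ito}
f\le g+\int_0^1H_t\,dB_t\qquad\gamma\text{-a.s.}
\end{equation}
\item If $\gamma$ is optimal in $\Pi_c(\mu,\nu)$, equality holds in (\ref{ito}).
\item If $f$ is bounded and equality holds in (\ref{ito}), then $\gamma$ is optimal between its own marginals.
\end{enumerate}
\end{theorem}
\begin{proof}
We work on $W\times\widehat S$, with $\cF_t:=\cB_t(W)\otimes\cS_t$. By (\ref{cond}), a probability belongs to $\cQ$ if and only if it makes $B$ an $(\cF_t)$-Brownian motion. Under $\gamma\in\Pc(\mu)$, $B$ is also a Brownian motion for the larger filtration of the statement, so that stochastic integrals are the same in both. Let $\cQ_g:=\{\gamma\in\cQ\mid\gamma(g)<\infty\}$. The letter $q$ denotes dyadic times.

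\textit{A common supermartingale.} For each $h\in\ov\cL$, there is an $(\cF_q)$-adapted family $(Y_q)$ which is, under every $\gamma\in\cQ$, a supermartingale with $\gamma(Y_0)\le0$ and $Y_1=h$ a.s. For a generator $\xi1_A$ of time $t$, take $Y_q=1_{\{q\ge t\}}1_AP_q\xi$, which is a martingale by (\ref{cond}); extend linearly to $\cL$. The property is preserved under lower limits of sequences which are uniformly bounded from below, by the conditional Fatou lemma.

Let $Y^n$ correspond to the map $h_n\in\ov\cL$ of (\ref{point}), and set $Y_q:=(\sup f)\wedge\liminf_nY^n_q$. For $\gamma\in\cQ_g$ we have $Y^n_q\ge-E_\gamma[g|\cF_q]$, so that $Y$ is a $\gamma$-supermartingale. Let $Z_t:=\lim_{q\downarrow t}Y_q$ for $t<1$, and $Z_1:=Y_1$. Under each $\gamma\in\cQ_g$, $Z$ is a c\`adl\`ag supermartingale for the usual augmentation $(\cF^\gamma_t)$, and
\begin{equation}\label{Z}
\gamma(Z_0)\le0,\qquad Z_1\ge f-g,\qquad -E_\gamma[g|\cF_t^\gamma]\le Z_t\le\sup f .
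\end{equation}
Conditioning $\gamma$ on an event of $\cF_0^\gamma$ gives another element of $\cQ_g$. Hence $Z_0\le0$ a.s.

\textit{The integrand.} The covariation $[Z,B]$ is continuous, and the path of $Z$ on $[0,q)$ is determined by $(Y_{q'})_{q'\le q}$. So there are $\cF_q$-measurable maps $G_q$ such that $G_q=[Z,B]_q$ a.s., for all $\gamma\in\cQ_g$. Set
$$H^n_t:=2^n\big(G_{k2^{-n}}-G_{(k-1)2^{-n}}\big)\quad\text{for } t\in(k2^{-n},(k+1)2^{-n}],\ k\ge1,$$
and $H^n_t:=0$ for $t\le2^{-n}$. Let $H:=\lim H^n$ where this limit exists in $\mathbb R^d$, and $H:=0$ elsewhere. This process is predictable.

\textit{Localization by retraction.} Fix $\gamma\in\cQ_g$, and a non-empty compact set $K\subset\widehat S$ on which $g$ is bounded. By L\'evy's theorem, every probability which is equivalent to $\gamma^K$, and makes $B$ a local martingale, belongs to $\cQ_g$. By (\ref{Z}), the optional decomposition theorem applies to $Z$ under $\gamma^K$. Its integrand $H'$ satisfies $[Z,B]=\int H'dt$, so that $H'=H$ $dt\otimes\gamma^K$-a.e., by Lebesgue's differentiation theorem. Therefore, $\gamma^K$-a.s.,
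\begin{equation}\label{dec}
\int_0^1|H_t|^2dt<\infty,\qquad M-Z\text{ is non-negative and non-decreasing},
\end{equation}
where $M:=\int_0^\cdot H\,dB$. Countably many such sets $K$ exhaust the second marginal of $\gamma$, and $\gamma^K\ge1_{\{y\in K\}}\gamma$. So the first part of (\ref{dec}) holds $\gamma$-a.s. The integral $M$, computed under $(\gamma+\gamma^K)/2\in\cQ$, is then a version of the integrals under both $\gamma$ and $\gamma^K$. So the second part holds $\gamma$-a.s.\ on each $\{y\in K\}$, and thus $\gamma$-a.s.

\textit{Conclusion.} By (\ref{Z}) and (\ref{dec}), $f-g\le Z_1\le M_1$, and the local martingale $M$ is bounded from below by a uniformly integrable martingale. It is thus a supermartingale, which proves (i). If $\gamma$ is optimal in $\Pi_c(\mu,\nu)$, then $\gamma(f-g)=0\ge\gamma(M_1)$, which proves (ii). Under the assumptions of (iii), $M_1=Z_1$, so that $M=Z\le\sup f$ by (\ref{dec}). Then $M$ is a submartingale, and $\gamma(f)\ge\gamma(g)$. Since $g$ is a potential, $\gamma$ is optimal between its marginals.
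\end{proof}

\section{Sharpness}\label{s6}
The first example shows that potentials need not be bounded, and that the constants of Theorem~\ref{size}(i)--(ii) are optimal. Each of the others removes one hypothesis.

\begin{example}[Unbounded potentials]\label{ex1}
Let $E=S=I=[0,\infty)$, both filtrations being generated by the maps $z\mapsto z\wedge t$. Let $\eta$ and $\nu$ be exponential, with rates $1$ and $\lambda>1$. For $0\le\beta<\lambda$, set
$$f(x,y):=e^{\beta x}1_{\{x=y\}},\qquad g_0(y):=\int_0^ye^{\beta s}ds .$$
Let $\gamma$ be causal, with kernel $\Theta$ and second marginal $\nu'$. For rational $q$, the map $x\mapsto\Theta^x([q,\infty))$ is a.s.\ constant on $[q,\infty)$, and this constant is at most $e^q\nu'([q,\infty))$. Letting $q\uparrow x$, we get $\Theta^x(\{x\})\le e^x\nu'([x,\infty))$ a.s., and so $\gamma(f)\le\gamma(g_0)$. Equality holds for the causal plan $\gamma_t$ given by $y=x\wedge t$. The mixture of the $\gamma_t$, with $t$ exponential of rate $\lambda-1$, has second marginal $\nu$. Hence $g_0$ is a potential, and $U(f)=1/(\lambda-\beta)$.

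Let $g_0+u$ be any potential. Then $\gamma_t(u)\ge0$ for all $t$, and the mixture of these numbers is $0$. Thus
$$\gamma_t(u)=\int_0^tu(s)e^{-s}ds+e^{-t}u(t)=0\quad\text{for almost every } t,$$
which forces $u=0$ a.e. So the potential is unique.

For $\beta=0$, which corresponds to the bounded l.s.c.\ cost $1_{\{x\ne y\}}$, we have $g_0(y)=y$ and $\nu((g_0-s)^+)=U(f)e^{-\lambda s}$. As $\lambda\downarrow1$, this is the bound of Theorem~\ref{size}(ii). As $\beta\uparrow\lambda/p$, the ratio $\nu(g_0^p)/U(f^p)$ tends to $\lambda^{1-p}p^p$. So the constant $p$ of Theorem~\ref{size}(i) cannot be improved.
\end{example}

\begin{example}[The order must be total]
Let $E=\{0,1\}$, with the uniform law. Let $S=(\mathbb R/\mathbb Z)\times\{0,1\}$, with points $y=(z,i)$, and let $\theta$ be irrational. Take two incomparable indices. At both, the sigma-field on $E$ is trivial; those on $S$ are $\sigma(z)$ and $\sigma(z+i\theta)$. Causality then means that $x$ is independent of $z$, and also of $z+i\theta$. Let $f=1_{\{x=i\}}$, and let $\nu$ have the density $z\in[0,1)$ on each of the two circles.

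For a causal plan with second marginal $\nu$, let $\phi_0,\phi_1$ be the densities of $\gamma(\{0\}\times\cdot)-\gamma(\{1\}\times\cdot)$ on the two circles. Then $\phi_1(z)=-\phi_0(z)=\phi_1(z-\theta)$ a.e., so that $\phi_1$ is constant. Since $|\phi_1(z)|\le z$, it vanishes. Hence $\gamma=\eta\otimes\nu$, and $U(f)=1/2$. Testing against $\eta\otimes\delta_y$, a potential would be at least $1/2$ everywhere, and so equal to $1/2$ Lebesgue-a.e. But the plan for which $i=x$, and $z$ is uniform and independent of $x$, is causal and has gain $1$. There is no potential.
\end{example}

\begin{example}[Finite costs may have a duality gap]
Without filtrations, duality holds for finite non-negative Borel costs which admit a plan of finite cost (\cite{BS}). This fails for causal plans, because averaging over the future can reproduce the infinite cost of the counterexample in \cite{BS}.

Let $E=(0,1)^2$ and $S=(0,1)$, with the Lebesgue measures. Take a single time, with sigma-fields $\sigma(x_1)$ and $\cB(S)$. A plan is causal if and only if $x_2$ is independent of $(x_1,y)$. Let
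$$c(x,y):=1_{\{y=x_1\}}+x_2^{-1}1_{\{y>x_1\}} .$$
A plan of $\Pi_c(\eta,\nu)$ with finite cost has $y\le x_1$, and thus $y=x_1$, a.s. So $P_{\eta,\nu}=1$. However, the causal plans $y=\theta x_1$, $0<\theta<1$, have cost $0$. If $\varphi\in L^1(\nu)$ satisfies $\gamma(\varphi)\le\gamma(c)$ for these plans, then $\int_0^\theta\varphi(y)\,dy\le0$ for all $\theta<1$, and $\nu(\varphi)\le0$.
\end{example}

\begin{example}[Unbounded gains may have no contact set]
Let $I=\{1,2,\dots\}$. Let $E=\{0,1,\dots\}$, with $\eta(x\ge k)=2^{-k}$ and $\cB_k(E)=\sigma(x\wedge k)$. Let $S=I\cup\{\infty\}$, with $\cB_k(S)=\sigma(\{j\},\,j\le k)$, and let $f=2^y1_{\{y\le x\}}$. Under any causal plan, $2^k1_{\{x\ge k\}}$ is a non-negative martingale of mean $1$, and $y$ is a stopping time. Hence the gain is at most $1$.

Let $\zeta-1$ be a Poisson variable, independent of $x$. Consider the rule which sets $y=\zeta$ if $\zeta\le x$, and $y=\infty$ otherwise. Let $\kappa$ be the resulting law of $y$, given $x\ge1$. Define two causal plans.
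\begin{enumerate}[(a)]
\item Under $\gamma$, the rule is applied on $\{x\ge1\}$, and $y$ has law $(\kappa+\delta_\infty)/2$ on $\{x=0\}$.
\item Under $\alpha$, an independent fair coin chooses between the rule and $y=\infty$ on $\{x\ge1\}$, and $y$ has law $\kappa$ on $\{x=0\}$.
\end{enumerate}
Both have the second marginal $\nu=(3\kappa+\delta_\infty)/4$. They charge the same points, so that they are carried by the same sets. Yet $\gamma(f)=1$ and $\alpha(f)=1/2$. Here $f\le2^y1_{\{y<\infty\}}$, and this bound belongs to $L^p(\nu)$ for every finite $p$. So boundedness cannot be replaced by such integrable bounds in Theorem~\ref{geom}.
\end{example}

\end{document}
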